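# Asymptotically Exact Contraction Theorem for Adaptive Search on Multiscale Gaussian Landscapes

Claude

*Autonomous unpublished manuscript*

***Abstract*—The optimal contraction theorem of Chen *et al.* compares different ways of shrinking a search region. This paper compares contraction with all optimizers. The landscape is an isotropic Gaussian field on a $d$-dimensional cube, its covariance is a known mixture of Gaussian kernels, and $n$ noiseless evaluations are allowed. Put $\kappa=\ln n/\ln(d+1)$ and $H=\ln n+(d/2)\ln\kappa$. We assume that $\kappa\to\infty$ and that, for a fixed $M$, no length scale is below $e^{-MH/d}$ times the diameter of the cube. The greatest height attainable by any adaptive optimizer is then $(\Gamma^*+o(1))\sqrt H$, where $\Gamma^*$ is the value of an explicit one-dimensional variational problem over contraction schedules. A contraction optimizer attains this height. If also $n=e^{O(d)}$, it needs only one region at a time and boundedly many stages. Moreover, a fixed number $s$ of batches cannot exceed $(\sqrt{2s}+o(1))\sqrt H$. Within this model, the results determine when exploitation pays and how the search should contract.**

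***Index Terms*—Bayesian optimization, exploitation, exploration, Gaussian random field, optimal contraction theorem, query complexity.**

## I. Introduction

How should an optimizer combine exploration and exploitation on a given kind of landscape? Chen *et al.* [1] studied this question for a process that samples a region, contracts it, and repeats. For a target occupying a fraction $\eta$ of the space, the best process in their model has about $\log_2(1/\eta)$ stages, equal contracting ratios, and equal costs. Three matters remain open in that analysis. The contraction is postulated instead of being computed from function values. Its competitors are only other contractions. The hardness of landscapes with structure on several nested scales is only roughly estimated.

Related research falls into three groups. The first analyzes particular contraction methods, such as pure adaptive search [2] and nested partitions [3].

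The second concerns kernel and Gaussian process models. It provides worst-case rates in fixed dimension [4], [5] and regret bounds in terms of metric regularity or domain size [6], [7]. In high dimension, sharp results are known for restricted classes of optimizers, namely gradient span methods [8] and Lipschitz algorithms for spin glasses [9].

The third group is the closest to this paper. Bovier and Kurkova [10] found the maximum of the continuous random energy model, a Gaussian landscape on a tree. Fyodorov and Bouchaud [11] related multiscale Euclidean fields to such models. Addario-Berry and Maillard [12] located the height at which search on the tree passes from linear to exponential cost, and Legrand and Maillard [13] analyzed beam search there. Our division into scales and our accounting of population size follow this tradition. A Euclidean landscape, however, can be *interpolated*: a few values reveal many points that were never sampled. When $n=e^{O(d)}$, interpolation is the leading effect and population size is negligible.

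This paper determines the best attainable height, with its leading constant, for isotropic Gaussian landscapes with an arbitrary distribution of variance over scales. The budget must be superpolynomial in the dimension, and the range of scales is restricted as in Definition 4. Optimizers are otherwise unrestricted, and their computation is free. We know of no earlier result of this kind. The main new ingredients are a bound on the region that any $n$ evaluations can reveal and an argument that makes this bound valid under adaptive sampling.

Section II describes the model. Section III states the theorems, and Section IV works out their consequences. Section V concludes. The proofs are in Appendices A–D.

## II. Characterization of Landscapes and Optimizers

The search space is the cube $\mathcal B=[0,d^{-1/2}]^d$, which has diameter one.

*Definition 1—Gaussian landscape:* A Gaussian landscape is a centered Gaussian field $f$ with covariance

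$$\mathbb E f(x)f(x')=\int e^{-\lambda|x-x'|^2/2}\,\nu(d\lambda),\tag{1}$$

where $\nu$ is a probability measure on $(0,\infty)$.

By Schoenberg's theorem [14], up to normalization and a constant term, these are the continuous stationary isotropic covariances that are valid in every dimension.

*Definition 2—optimizer:* An optimizer knows $\nu$, evaluates $f$ exactly at no more than $n$ points of $\mathcal B$, and returns a point $\hat x\in\mathcal B$. Each choice may depend measurably on earlier values and on private randomness. A *batch* is a group of evaluations chosen before any of their values is seen.

In the terms of [1], the first batch is exploration. Later batches and the choice of $\hat x$ may be exploitation.

*Definition 3—contraction capacity:* For a budget $n$, put

$$\kappa=\frac{\ln n}{\ln(d+1)},\qquad H=\ln n+\frac d2\ln\kappa,\qquad \alpha=\frac{d\ln\kappa}{2H},\qquad \beta=\frac{\ln n}{H}.\tag{2}$$

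We call $H$ the contraction capacity and write $\tau=H/d$. Note that $\alpha+\beta=1$.

We study the limit $\kappa\to\infty$, in which $d$ may stay fixed or grow.

*Definition 4—depth profile:* The component $\lambda$ in (1) has depth $t=\max\{0,\ln\lambda/(2\tau)\}$. The depth profile $\mu$ is the law of $t$ under $\nu$. We assume that $\mu([0,M])=1$ for a fixed $M\ge1$.

A component of depth $t>0$ has length scale $e^{-\tau t}$. A cube of that diameter occupies a fraction $e^{-Ht}$ of $\mathcal B$.

Heights can be converted into the volume fractions used in [1]. The set $\{f\ge h\}$ has expected volume fraction $\eta$ with

$$\ln(1/\eta)=(1+o(1))h^2/2\qquad(h\to\infty).\tag{3}$$

## III. Optimal Contraction Theorem for Gaussian Landscapes

We begin with an informal description. Suppose that a search holds $e^{Hp}$ cubes of diameter $e^{-\tau t}$. Subdividing them raises $p$ and $t$ at the same rate. Keeping only the best fraction $e^{-Hu}$, as judged by a component of variance $\sigma^2$, lowers $p$ by $u$ and gains a height $\sigma\sqrt{2uH}$.

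The budget can pay for evaluations in $e^{H\beta}$ cubes. Inside each cube, polynomial interpolation reveals a further depth $\alpha$. Hence $p$ may exceed $\beta$, but only over stretches of length at most $\alpha$.

*Definition 5—contraction schedule:* A schedule is a locally finite measure $U$ on $[0,\infty)$. Its population curve is $p(t)=t-U([0,t])$ for $t\ge0$, with $p(t)=0$ for $t<0$. It is *admissible* if both of the following hold.

1) $p\ge0$.
2) Every closed interval of length $\alpha$ contains a point at which $p\le\beta$.

*Definition 6—gain:* Let $dU/d\mu$ be the density of the absolutely continuous part of $U$. The gain of $U$ and the optimal gain are

$$\Gamma(U)=\int\sqrt{2\,\frac{dU}{d\mu}}\;d\mu,\qquad \Gamma^*=\sup\{\Gamma(U):U\text{ admissible}\}.\tag{4}$$

Thus $\Gamma^*$ depends only on $\mu$ and $\alpha$. The next theorem says that no optimizer can improve on the description above.

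*Theorem 1—exact contraction theorem:* Fix $M\ge1$ and $\xi>0$. Consider any sequence of triples $(d,n,\nu)$ with $\kappa\to\infty$ and $\mu([0,M])=1$.

1) For every choice of optimizers with budget $n$,
$$\mathbb P\big(f(\hat x)\ge(\Gamma^*+\xi)\sqrt H\big)\to0.$$

2) There are optimizers with budget $n$, which repeatedly subdivide and discard cubes, such that
$$\mathbb P\big(f(\hat x)\ge(\Gamma^*-\xi)\sqrt H\big)\to1.$$

3) Suppose that $\beta\to0$, as is the case when $n=e^{O(d)}$. Then the optimizers in item 2 can hold a single cube between stages. They use at most $4M+2$ stages, each one batch of at most $n/(4M+2)$ evaluations.

Since $\mathbb E\sup_{\mathcal B}f^2=O(H)$, the best expected height is also $(\Gamma^*+o(1))\sqrt H$.

The second theorem limits what a given number of exploitative decisions can achieve.

*Theorem 2—number of stages:* Under the assumptions of Theorem 1, fix $s\ge1$. Every optimizer that uses $s$ batches, even with $n$ evaluations in each, satisfies

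$$\mathbb P\big(f(\hat x)\ge(\sqrt{2s}+\xi)\sqrt H\big)\to0.$$

By (3), reaching a level set of fraction $\eta$ with $s$ batches requires $\ln(1/\eta)\le(s+o(1))H$.

## IV. Examples, Analysis, and Discussion

The assumptions of Theorem 1 apply throughout this section. A population curve rises with slope at most one, so every admissible schedule has $p\le\alpha+\beta=1$.

*Example I—One Scale:* Let $\mu$ be a point mass at $t$. Then $U(\{t\})\le p(t-)\le\min\{t,1\}$. Equality is attained by keeping $p=0$ until depth $(t-1)_+$ and then letting it rise. Hence

$$\Gamma^*=\sqrt{2\min\{t,1\}}.$$

For $t\ge1$, the best height is asymptotic to $\sqrt{2\ln n+d\ln\kappa}$. Random sampling gives at most $(1+o(1))\sqrt{2\ln n}$, so it can be asymptotically optimal only if $\beta\to1$.

For instance, take a Gaussian kernel of fixed length scale on $[0,1]^d$, and let $n=\lceil\exp(d^a)\rceil$ with $0<a<1$. After rescaling, $t\to1/a$, and the best height is asymptotic to $\sqrt{a\,d\ln d}$. Thus the fraction $\eta=d^{-ad/2}$ costs $\exp(d^{a+o(1)})$ evaluations.

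*Example II—Scale-Invariant Landscape:* Let $\mu$ be uniform on $[0,M]$, with $M$ an integer. The Cauchy–Schwarz inequality gives $\Gamma^*\le\sqrt{2M}$, and Lebesgue measure attains this value. The reachable fraction has $\ln(1/\eta)\sim MH$.

By Theorem 2, at least $M$ batches are necessary. If $\beta\to0$, then $M+1$ batches suffice, by applying Appendix C with equally spaced stage boundaries.

*Remark:* This recovers the uniform pattern of [1], now as an optimum among all optimizers. The stage count $\log_2(1/\eta)$ is replaced by $\ln(1/\eta)/H$, to within one stage.

*Example III—Two Close Scales:* Let $\mu$ put mass $1/2$ at each of the depths $1$ and $3/2$. Write $u_1,u_2$ for the atoms of $U$ there. The gain is $\sqrt{u_1}+\sqrt{u_2}$, and $u_1+u_2\le3/2$.

Consider intervals of length $\alpha$ ending just before $3/2$. Each contains a point $r$ with $p(r)\le\beta$. If $r\ge1$, then $u_2\le1/2+\beta$. If always $r<1$, then $u_1+u_2\le1$ in the limit, which gives a smaller gain. Therefore

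$$\Gamma^*=\sqrt{1-c}+\sqrt{1/2+c},\qquad c=\min\{\beta,1/4\}.$$

The value is attained with $u_1=1-c$, $u_2=1/2+c$, and no other mass on $[0,3/2]$.

*Remark:* As $\beta\to0$, the two contractions have unequal ratios, with exponents $1$ and $1/2$. For $\beta>0$, the optimal schedule carries a population $p(1)=c$ past the first scale. Thus the capacity $H$ alone does not determine the optimum.

*Example IV—General Profile:* Suppose that $\mu([0,1])=0$, and put $S=\sum_{j\ge1}\mu((j,j+1])^{1/2}$. Then

$$S/2\le\Gamma^*\le2S.\tag{5}$$

The upper bound holds because $0\le p\le1$ forces $U((j,j+1])\le2$.

For the lower bound, use stages of length one. Spread mass $1/2$ over the second half of each stage in proportion to $\mu$, and place mass $1/2$ at its end. This schedule is admissible, since an interval of length $\alpha$ either contains a stage boundary or starts at most $\beta$ after one. Put the boundaries either at the integers or at the half-integers, in the latter case with $p=0$ on $[0,1/2]$. The two resulting gains add up to at least $S$.

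*Remark:* On every such landscape, a uniform contraction is within a factor of four of the optimal height. The number $S^2$ is an effective number of scales. By (5) and Theorem 2, an asymptotically optimal optimizer needs at least $S^2/8-o(1)$ batches, while $O(S^2)$ is the order of the attainable $\ln(1/\eta)/H$.

## V. Conclusion and Prospect

For Gaussian landscapes with superpolynomial budgets and a bounded depth range, contraction is asymptotically optimal among all optimizers. The best contraction is given by (4). It depends on how the variance is spread over scales and on how the capacity divides between interpolation and population size. Each batch contributes at most $H$ to $\ln(1/\eta)$, to leading order.

The results have an additive error $o(\sqrt H)$, and they count evaluations only. They do not cover polynomial budgets, noisy values, or an unknown profile. Learning the profile during the search would give a precise form to the dynamic hardness estimate suggested in [1].

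## Appendix A
## Layers, Cells, and Stability of Schedules

Fix $M$ and a small $\varepsilon_0>0$. Asymptotic notation refers to $\kappa\to\infty$, with these and all later auxiliary constants fixed. "Whp" means with probability tending to one. Constants $C$ are absolute, and $C_M$ depends only on $M$. Note that

$$\tau\to\infty,\qquad d=o(H),\qquad e^{\tau\alpha}=\sqrt\kappa,\qquad e^{H\beta}=n.$$

Write $f(x)=G(\Phi(x))$, where $G$ is an isonormal Gaussian process on a Hilbert space and $|\Phi(x)|=1$. Let $P_W$ denote orthogonal projection onto $W$. We use Dudley's entropy bound and Gaussian concentration [15]. The latter says that an $\ell$-Lipschitz function of a standard Gaussian vector deviates from its mean by $w$ in a given direction with probability at most $e^{-w^2/(2\ell^2)}$.

Put $\gamma=\tau^{-1/2}$. Choose $\varepsilon\in[\varepsilon_0,3\varepsilon_0]$ so that $\varrho=e^{\tau\varepsilon}$ is an integer and the $\gamma$-neighborhood of $\{\varepsilon,2\varepsilon,\ldots\}$ has $\mu$-mass $o(1)$. This is possible because, for a uniform choice in $[\varepsilon_0,2\varepsilon_0]$, the $2\gamma$-neighborhood has expected mass $O(\gamma)$. Rounding $e^{\tau\varepsilon}$ upward moves the relevant multiples by $o(\gamma)$.

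Let $L=\lfloor M/\varepsilon\rfloor+1$. *Layer* $1$ consists of the depths $[0,\varepsilon-\gamma)$. For $2\le i\le L$, layer $i$ consists of the depths $((i-1)\varepsilon+\gamma,\,i\varepsilon-\gamma)$. Splitting $\nu$ gives independent fields with

$$f=f_0+\sum_{i=1}^L\sigma_ig_i,\qquad g_i(x)=G(\Phi_i(x)),\qquad|\Phi_i(x)|=1.$$

Here $\sigma_i^2$ is the mass of layer $i$, and $f_0$ has variance $o(1)$. If $\sigma_i=0$, let $g_i$ be an auxiliary independent field of depth $(i-1/2)\varepsilon$.

The *level-$k$ cells* are the $\varrho^{kd}=e^{Hk\varepsilon}$ congruent subcubes of $\mathcal B$ with diameter $\varrho^{-k}$. The following facts hold for every fixed $c>0$.

**(F1)** If $|x-x'|\le\varrho^{-i}$, then $|\Phi_i(x)-\Phi_i(x')|\le e^{-\sqrt\tau}$. If $i\ge2$ and $|x-x'|\ge c\varrho^{-(i-1)}$, then $\langle\Phi_i(x),\Phi_i(x')\rangle=o(1)$.

**(F2)** For integers $r\le k$, a ball of radius $c\varrho^{-r}$ meets at most $e^{H(k-r)\varepsilon+o(H)}$ level-$k$ cells.

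**(F3)** Whp, on $\mathcal B$, we have $|f_0|=o(\sqrt H)$, $|g_1|\le C\sqrt{\varepsilon H}$, and $|g_i|\le C\sqrt{MH}$. Moreover, $g_i$ oscillates by $o(\sqrt H)$ on every level-$i$ cell.

Fact (F1) follows from (1). Fact (F2) follows by comparing volumes, since the unit ball has volume at most $(2\pi e/d)^{d/2}$.

For (F3), consider a component with variance $\sigma^2$ and $\lambda\le\Lambda$. Its feature map is $\sigma\sqrt\Lambda$-Lipschitz. By Dudley's bound, its expected supremum norm is at most $C\sigma\sqrt{d\ln(2+\Lambda)}$. Its expected oscillation on a set of diameter $r$ is at most $C\sigma r\sqrt{\Lambda d}$. Concentration and a union bound over at most $e^{2MH}$ cells of each level give (F3).

Call a schedule *$(a,b,c)$-admissible* if $p\ge-c$ and every closed interval of length $a$ contains a point with $p\le b$. The gain is monotone in $U$. Deleting mass $w$ from $[0,M]$ lowers it by at most $\sqrt{2w}$.

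*Lemma 1—stability:* Let $0<\theta\le1/16$, and let $U$ be $(\alpha+\theta,\beta+\theta,\theta)$-admissible. There is an admissible $U'$ with $\Gamma(U')\ge\Gamma(U)-C_M\theta^{1/4}$ and the following property.

a) If $\beta\ge\sqrt\theta$, then $U'$ is $(\alpha,\beta-\theta,0)$-admissible.

b) If $\beta<\sqrt\theta$, its population curve vanishes at points $0=t_0<t_1<\cdots$, tending to infinity, with gaps at most $\alpha-\theta$. At most $4M+2$ of these points lie in $[0,M]$.

*Proof:* Delete the first $\theta$ units of mass. The resulting schedule $U_1$ has population curve $p_1(t)=\min\{t,p(t)+\theta\}$ for $t\ge0$, so it is $(\alpha+\theta,\beta+2\theta,0)$-admissible. Since $p_1$ rises with slope at most one, we may decrease the first parameter by any amount if we increase the second equally.

In case a), $U_1$ is therefore $(\alpha,\beta+3\theta,0)$-admissible. Put $w=(\beta-\theta)/(\beta+3\theta)\ge1-4\sqrt\theta$, and let $U'=wU_1+(1-w)\,\mathrm{Leb}$. Its population curve is $wp_1$. Its gain is at least $\sqrt w\,\Gamma(U_1)$, and $\Gamma(U_1)\le\sqrt{2M}$.

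In case b), $U_1$ is $(a,2\sqrt\theta,0)$-admissible with $a=\alpha-\theta\ge1/2$. The set $\{p_1\le2\sqrt\theta\}$ is closed, because $p_1$ is lower semicontinuous. It therefore meets every interval $(t,t+a]$. Let $t_{j+1}$ be its last point in $(t_j,t_j+a]$. Then $t_{j+2}>t_j+1/2$, which gives the stated count.

On each $(t_j,t_{j+1}]$, delete the first $p_1(t_j)$ units of mass. The mass remaining in $(t_j,t]$ is at most $t-t_j$. Add an atom at $t_{j+1}$ to bring the mass of the stage up to $t_{j+1}-t_j$. This step deletes at most $2\sqrt\theta(4M+2)$ from $[0,M]$. ∎

## Appendix B
## Analysis of Arbitrary Optimizers

The first lemma reduces adaptive sampling to a question about fixed subspaces.

*Lemma 2—adaptive selection:* Let $(v_a)_{a\in\mathcal A}$ be a finite family of vectors of norm at most one. Suppose that, for every subspace $W$ of dimension at most $n$, at most $N$ indices satisfy $|P_Wv_a|^2>\delta$. A procedure observes $G$ at $n$ adaptively chosen vectors and then selects $\hat a\in\mathcal A$. For $w_1,w_2,w_3>0$,

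$$\mathbb P\big(G(v_{\hat a})\ge w_1+w_2+w_3\big)\le Ne^{-w_1^2/2}+|\mathcal A|e^{-w_2^2/(2\delta)}+e^{-w_3^2/2}.$$

*Proof:* Orthonormalize the chosen vectors in order, obtaining $e_1,\ldots,e_n$, with $e_t=0$ for a dependent vector. Each $e_t$ is known before step $t$. Given the past, $G$ remains isonormal on the orthogonal complement of the earlier vectors.

Put $c_t(a)=\langle v_a,e_t\rangle$ and $V_t(a)=\sum_{l\le t}c_l(a)^2$. Both are known before step $t$. Split $\sum_tc_t(a)G(e_t)=X(a)+Y(a)$, where $X(a)$ contains the terms with $V_t(a)>\delta$.

The martingale $Y(a)$ has predictable variance at most $\delta$. Hence $\mathbb P(Y(a)\ge w_2)\le e^{-w_2^2/(2\delta)}$.

Let $V\le1$ be the predictable variance of $X(a)$. The variable $\exp(w_1X(a)-w_1^2V/2)$ has mean one, and it equals one outside the event $E_a=\{V_n(a)>\delta\}$. Its integral over $E_a$ is therefore $\mathbb P(E_a)$. Since $X(a)=0$ outside $E_a$,

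$$\mathbb P(X(a)\ge w_1)\le e^{-w_1^2/2}\,\mathbb P(E_a).$$

By hypothesis, $\sum_a\mathbb P(E_a)\le N$. Finally, given the whole run, $G(v_{\hat a})-X(\hat a)-Y(\hat a)$ is centered normal with variance at most one. A union bound completes the proof. ∎

The second lemma bounds the reach of interpolation.

*Lemma 3—revealed region:* Let $\Phi$ be a feature map of (1) with $\nu([1,\infty))=1$, and fix $\delta\in(0,1)$. For large $\kappa$ and every subspace $W$ of dimension at most $n$, the set

$$\mathcal S=\{x\in\mathbb R^d:|P_W\Phi(x)|^2>\delta\}$$

is covered by $\lceil8n/\delta\rceil e^{Cd}$ balls of radius $C\sqrt{\kappa\ln\kappa}$.

*Proof:* We may replace $W$ by its projection onto the closed span of the features, since this only enlarges $\mathcal S$. Put $N=\lceil8n/\delta\rceil\le n^2$. We use the following observation.

$(*)$ There are no $N$ vectors $\psi_i$ of norm at most one with $|P_W\psi_i|^2>\delta/4$ and $|\langle\psi_i,\psi_j\rangle|\le1/N$ for $i\ne j$.

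Indeed, their Gram matrix would have norm at most two. This would give $N\delta/4<\sum_i|P_W\psi_i|^2\le2n$.

Let $R^2=2\ln N\le4\ln n$. By $(*)$, a maximal $R$-separated subset of $\mathcal S$ has fewer than $N$ points. Thus $N$ balls of radius $R$ cover $\mathcal S$. If $\ln n\ge d^{1/8}$, then $\ln(d+1)\le C\ln\kappa$, so $R^2\le C\kappa\ln\kappa$ and we are done.

Suppose that $\ln n<d^{1/8}$. Put $k=\lceil8\kappa\rceil$, $\omega=(d+1)^{-1/4}$, and $\rho^2=2k$. Then $\omega^k\le1/N$. For a center $c$ and $u=x-c$, the span of the features embeds isometrically in a larger space through

$$\Phi(x)\mapsto\Big(\lambda\mapsto e^{-\lambda|u|^2/2}\bigoplus_{j\ge0}\frac{\lambda^{j/2}u^{\otimes j}}{\sqrt{j!}}\Big),$$

with integration against $\nu$. Let $\psi(x)$ be the part with $j\ge k$. If $|u|\ge\rho$, Chebyshev's inequality gives

$$|\Phi(x)-\psi(x)|^2=\int\mathbb P\big(\mathrm{Poisson}(\lambda|u|^2)<k\big)\,\nu(d\lambda)\le2/k\le\delta/4.$$

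Also $|\langle\psi(x),\psi(x')\rangle|\le|\cos\angle(x-c,x'-c)|^k$.

Consider a maximal family of points of $\mathcal S$, at distance at least $\rho$ from $c$, whose pairwise cosines have modulus at most $\omega$. By $(*)$, it has fewer than $N$ members. Hence there are at most $2N$ unit vectors $v$ such that every $x\in\mathcal S$ with $|x-c|\ge\rho$ satisfies $\langle x-c,v\rangle\ge\omega\rho$ for one of them. For that $v$,

$$|x-c-\omega\rho v|^2\le|x-c|^2-\omega^2\rho^2.$$

Thus the part of $\mathcal S$ in any ball is covered by one ball of radius $\rho$ and by $2N$ balls whose squared radius is smaller by $\omega^2\rho^2$. Starting from radius $R$, this recursion ends after

$$J=\lceil R^2/(\omega\rho)^2\rceil\le1+\sqrt{d+1}\,\ln(d+1)$$

steps. It produces at most $(2N+1)^J\le e^{Cd}$ balls of radius $\rho$. ∎

Put $m=\lceil\alpha/\varepsilon\rceil+2$, so that $\varrho^{m-1}\ge\sqrt\kappa\,e^{\tau\varepsilon}$. Rescaling Lemma 3 gives the form that we use.

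**(F4)** For a unit-variance mixture of layers $i\ge j\ge2$, the set $\mathcal S$ is covered by $e^{H\beta+o(H)}$ balls of radius $\varrho^{-(j-m)}$.

*Proof of Theorem 1, item 1:* Put $y_1=0$. For $i\ge2$, let $y_i$ be the largest nonnegative multiple of $\varepsilon$ such that $g_i\ge y_i\sqrt H$ on the level-$i$ cell containing $\hat x$. If there is none, put $y_i=0$. Set $u_i=y_i^2/2$. By (F3), whp the vector $y$ lies in a set of bounded cardinality, and

$$f(\hat x)\le\Big(\sum_i\sigma_iy_i+C_M\sqrt\varepsilon\Big)\sqrt H.\tag{B1}$$

We claim that whp

$$\sum_{i\le k}u_i\le(k+1)\varepsilon\qquad(1\le k\le L),\tag{B2}$$

$$\min_{j-m<r\le j}\ \sum_{i=r}^k(u_i-\varepsilon)\le\beta+3\varepsilon\qquad(m<j\le k\le L).\tag{B3}$$

It suffices to exclude each fixed violating vector $y$. Say that a point $z$ *meets $y$ on* a set of layers if $g_i(z)\ge y_i\sqrt H$ for each layer $i$ in that set with $y_i>0$. The center $\hat z$ of the level-$k$ cell containing $\hat x$ meets $y$ on $[2,k]$. A union bound over the $e^{Hk\varepsilon}$ centers proves (B2).

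For (B3), fix $j,k$ and a violating $y$. Put

$$Q=\max_{j-m<r\le j}\Big[(k-r+1)\varepsilon-\sum_{i=r}^{j-1}u_i\Big],\qquad Y^2=\sum_{i=j}^ky_i^2.$$

The violation says that $Y^2/2>\beta+Q+3\varepsilon$. Let $\mathcal A$ be the set of level-$k$ centers that meet $y$ on the layers $j-m<i<j$.

*Step 1: Whp, every ball of radius $\varrho^{-(j-m)}$ contains at most $e^{H(Q+2\varepsilon)}$ points of $\mathcal A$.*

It is enough to consider balls of three times this radius around the centers of level-$(j-m)$ cells. Let $Z$ count the points of $\mathcal A$ in one such ball, and expand $\mathbb EZ^q$ over tuples $z_1,\ldots,z_q$.

Call $z_l$ *new in layer $i$* if it is at distance at least $\varrho^{-(i-1)}$ from all earlier points of the tuple. A point that is new in one layer is new in all later layers. Let $r_l$ be the first layer in $(j-m,j)$ in which $z_l$ is new, or $j$ if there is none.

If $r_l>j-m+1$, then $z_l$ is within $\varrho^{-(r_l-2)}$ of an earlier point. Otherwise we use only that it lies in the ball. In both cases, (F2) leaves at most $e^{H(k-r_l+2)\varepsilon+o(H)}$ choices for $z_l$.

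If $N_i$ points are new in layer $i$, their correlations are $o(1)$ by (F1). The Gaussian tail of their sum shows that they all meet $y$ in that layer with probability at most $e^{-N_iu_iH+o(H)}$. The layers are independent. Summing over the boundedly many patterns $(r_l)$ gives

$$\mathbb EZ^q\le e^{qH(Q+\varepsilon)+o(H)}.$$

Choose a fixed $q$ with $q\varepsilon>2M+1$. Markov's inequality and a union bound over the balls finish Step 1.

*Step 2: The optimizer cannot find a point of $\mathcal A$ that meets $y$ on $[j,k]$.*

Condition on all fields except $g_j,\ldots,g_k$, and on the event in Step 1. The set $\mathcal A$ is now fixed, and each evaluation reveals $G$ at one vector. Define the unit vectors

$$v_z=Y^{-1}\sum_{i=j}^ky_i\Phi_i(z),\qquad z\in\mathcal A.$$

By (F4) and Step 1, the hypothesis of Lemma 2 holds with $N=e^{H(\beta+Q+2\varepsilon)+o(H)}$ for any fixed $\delta$.

Choose a fixed $\zeta\in(0,Y/2)$ with $(Y-2\zeta)^2/2\ge\beta+Q+5\varepsilon/2$. Then choose $\delta$ with $\zeta^2/(2\delta)>2M+1$. Apply Lemma 2 with $w_1=(Y-2\zeta)\sqrt H$ and $w_2=w_3=\zeta\sqrt H$, selecting $\hat z$ whenever it belongs to $\mathcal A$. The event that $\hat z\in\mathcal A$ and $G(v_{\hat z})\ge Y\sqrt H$ has probability $o(1)$. This event must occur if $\hat z$ meets $y$ on $[2,k]$. This proves (B3).

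*Step 3: Conversion into a schedule.*

Put $\Delta_{L+1}=0$ and $\Delta_r=\max\{0,\Delta_{r+1}+u_r-\varepsilon\}$. Thus $\Delta_r$ is the largest of the sums $\sum_{i=r}^k(u_i-\varepsilon)$, including the empty sum. By (B2), $\Delta_1\le\varepsilon$.

For $m<j\le L$, some $r\in(j-m,j]$ has $\Delta_r\le\beta+3\varepsilon$. Otherwise all these $\Delta_r$ are positive. If $k$ attains the maximum for $\Delta_j$, the recursion then gives $\Delta_r=\sum_{i=r}^k(u_i-\varepsilon)$ throughout $(j-m,j]$, contrary to (B3).

Let $U$ give layer $i$ the mass $\varepsilon+\Delta_i-\Delta_{i+1}\ge u_i$, distributed in proportion to $\mu$. If $i=1$ or $\sigma_i=0$, place this mass at $(i-1/2)\varepsilon$. Beyond $L\varepsilon$, let $U$ be Lebesgue measure. Then

$$p(k\varepsilon)=\Delta_{k+1}-\Delta_1\qquad(0\le k\le L).$$

Consequently $p\ge-2\varepsilon$. Every closed interval of length $m\varepsilon\le\alpha+3\varepsilon$ contains a point with $p\le\beta+3\varepsilon$. For intervals that reach $0$ or $L\varepsilon$, this holds because $p\le0$ at and beyond these ends.

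Also $\Gamma(U)\ge\sum_i\sigma_iy_i$. Lemma 1 with $\theta=10\varepsilon$ and (B1) now give, whp,

$$f(\hat x)\le(\Gamma^*+C_M\varepsilon^{1/4})\sqrt H.$$

Since $\varepsilon_0$ is arbitrary, item 1 follows. ∎

## Appendix C
## Analysis of the Contraction Optimizer

The search stays inside a fixed level-1 cell $\mathcal B_1$ that does not touch the boundary of $\mathcal B$. We first show that individual layers can be estimated. The determinant argument below is of the kind used for greedy approximation in [16].

*Lemma 4—estimation:* Let $1\le h<k\le L$, and let $\mathcal C\subseteq\mathcal B_1$ be a level-$h$ cell. There is a fixed set of at most

$$n^{3\varepsilon}\exp\big(H\,((k-h+1)\varepsilon-\alpha)_+\big)$$

points of $\mathcal B$ from whose values $\sigma_kg_k(x)$ can be linearly estimated with mean square error $o(1)$, uniformly for $x\in\mathcal C$.

*Proof:* For $i\ge1$, let $A_i(x)$ be the average of $\Phi$ over the cube of diameter $\varrho^{-i}$ centered at $x$. This cube lies in $\mathcal B$. By (F1), averaging changes the layers up to $i$ by $o(1)$.

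Two uniform points of this cube are within $c\varrho^{-i}$ of each other with probability at most $(5c)^d\le5c$, for any $c\le1/5$. By (F1), the average of each deeper layer therefore has norm $o(1)$. It follows that

$$|A_k(x)-A_{k-1}(x)-\sigma_k\Phi_k(x)|=o(1).$$

Each average is within $n^{-\varepsilon/2}$ of some empirical average of $\lceil n^\varepsilon\rceil$ features. We obtain vectors $\Psi(x)$ of norm at most two, each a combination of $2\lceil n^\varepsilon\rceil$ features, with $|\Psi(x)-\sigma_k\Phi_k(x)|=o(1)$.

Put $J=\lfloor\varepsilon\kappa\rfloor$, and consider a ball with center $c$ and radius $\varrho^{-k}\sqrt{J/22}$. Represent $\Phi_k(x)$ by the function $e^{\mathrm i\sqrt\lambda\langle Z,x-c\rangle}$, where $Z$ is standard normal and $\lambda\le\varrho^{2k}$ follows the law of layer $k$. Truncate its Taylor series before degree $J$. On the ball, the squared error is at most

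$$\sup_\lambda\frac{(\lambda|x-c|^2)^J(2J-1)!!}{(J!)^2}\le\sup_\lambda\Big(\frac{2e\lambda|x-c|^2}{J}\Big)^J\le4^{-J}.$$

The truncations lie in a space of dimension $N\le(d+1)^J\le n^\varepsilon$. Hence the vectors $\Psi(x)$ for this ball lie within some $\vartheta=o(1)$ of an $N$-dimensional subspace.

Choose such vectors successively, each at distance more than $2\sqrt\vartheta$ from the span of the earlier ones. After $2N$ choices, the Gram determinant would exceed $(16\vartheta^2)^N$. But the largest $N$ eigenvalues sum to at most $8N$, and the other $N$ sum to at most $2N\vartheta^2$. The determinant is therefore at most $(16\vartheta^2)^N$. So fewer than $2N$ choices approximate all the vectors within $2\sqrt\vartheta$, at a cost of at most $n^{3\varepsilon}$ evaluations.

Finally, $\sqrt{J/22}\ge3e^{\tau(\alpha-\varepsilon)}$ for large $\kappa$. A ball of radius $R$ is covered by $(3R/r)^d$ balls of radius $r\le R$. Thus $\mathcal C$ is covered by at most $\exp(H((k-h+1)\varepsilon-\alpha)_+)$ of the balls just considered. ∎

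Next we show that every starting cell contains a suitable point. Combining a weak second-moment bound with concentration is a device of Frieze [17].

*Lemma 5—existence:* Let $1\le r<r'\le L$. Suppose that $y_i\ge0$ and $u_i=y_i^2/2$ satisfy

$$\sum_{i=r+1}^ku_i\le(k-r-1)\varepsilon\qquad(r<k\le r').\tag{C1}$$

Fix $\zeta>0$. Whp, every level-$r$ cell contains a level-$r'$ center $z$ with $g_i(z)\ge(y_i-\zeta)\sqrt H$ for all $r<i\le r'$.

*Proof:* Fix a level-$r$ cell and an integer $q$. Along its main diagonal, choose $q$ subcubes, each with $\lfloor\varrho/(2q)\rfloor$ level-$(r+1)$ cells per side, separated by gaps of that size. Their mutual distances are at least $\varrho^{-r}/(4q)$. Each contains $e^{H(r'-r)\varepsilon-o(H)}$ level-$r'$ centers.

In one subcube, let $Z$ count the centers satisfying $g_i\ge y_i\sqrt H$ for all $r<i\le r'$. Then

$$\mathbb EZ=\exp\Big(H\Big[(r'-r)\varepsilon-\sum_iu_i\Big]+o(H)\Big).$$

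For a pair of centers, let $h\in(r,r']$ be the first index for which their distance is at least $\varrho^{-(h-1)}$. Put $h=r'+1$ if there is none. Always $h\ge r+2$. By (F2), a given center has at most $e^{H(r'-h+2)\varepsilon+o(H)}$ partners with index $h$.

In a layer $i\ge h$, both centers succeed with probability at most $e^{-2u_iH+o(H)}$, by (F1). In an earlier layer, the probability is at most $e^{-u_iH}$. By (C1),

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\sum_h\exp\Big(H\Big[\sum_{i=r+1}^{h-1}u_i-(h-r-2)\varepsilon\Big]+o(H)\Big)\le e^{o(H)}.$$

Let $F_l=\max_z\min_i(g_i(z)-y_i\sqrt H)$, where $z$ runs over the centers in subcube $l$. We have shown that $\mathbb P(F_l\ge0)\ge e^{-o(H)}$. Since $F_l$ is a $1$-Lipschitz function of $G$, concentration gives $\mathbb EF_l\ge-o(\sqrt H)$.

The Lipschitz constant of $\bar F=q^{-1}\sum_lF_l$ is at most the largest norm of $q^{-1}\sum_l\pm\Phi_{i_l}(z_l)$, with $z_l$ in subcube $l$. By (F1) and the orthogonality of the layers, its square is at most $1/q+o(1)$. Therefore

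$$\mathbb P(\bar F<-\zeta\sqrt H)\le e^{-(1-o(1))q\zeta^2H/2}.$$

Choose $q\zeta^2>4M+2$ and take a union bound over the level-$r$ cells. ∎

*Proof of Theorem 1, items 2 and 3:* Take an admissible schedule with gain at least $\Gamma^*-\varepsilon$. Apply Lemma 1 with $\theta=10\varepsilon$, obtaining $U'$ with population curve $p'$. In case b), use its stage boundaries $t_j$. In case a), put $t_0=0$ and $t_1=\infty$.

*Thresholds.* Delete the first $2\varepsilon$ units of mass from each stage, and call the result $U''$. For $t_j<t\le t_{j+1}$,

$$U''((t_j,t])\le(t-t_j-2\varepsilon)_+.$$

Put $u_i=U''(((i-1)\varepsilon,i\varepsilon])$, $y_i=\sqrt{2u_i}$, and $r_j=\min\{L,\lfloor t_j/\varepsilon\rfloor+1\}$.

Each nonempty block $(r_j,r_{j+1}]$ satisfies (C1). Indeed, $t_j\ge(r_j-1)\varepsilon$, and $U''$ has no mass within distance $2\varepsilon$ after $t_{j+1}$. Also $u_1=0$, and the Cauchy–Schwarz inequality on each interval gives

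$$\sum_{i\ge2}\sigma_iy_i\ge\Gamma(U'')-o(1)\ge\Gamma^*-C_M\varepsilon^{1/4}.\tag{C2}$$

Call a layer *thin* if $\sigma_i^2<\varepsilon^3$. For a thin layer, the optimizer uses a privately simulated independent copy of $g_i$, which requires no evaluations. Lemma 5 and (F3) also hold with these copies.

*The optimizer.* Start from $\mathcal B_1$. In a block $(r,r']$, begin with one level-$r$ cell. For $k=r+1,\ldots,r'$, subdivide the surviving cells and estimate $g_k$ at the new centers. Keep the cells whose estimate is at least $(y_k-3\zeta)\sqrt H$.

At the end of the block, choose any survivor to start the next block. After level $L$, return the center of a survivor. If no cell survives or the budget would be exceeded, return an arbitrary point. Here $\zeta\in(0,\varepsilon]$ is a fixed constant with $5\zeta\sum_iy_i\le\varepsilon/2$.

The estimates for layer $k$ come from Lemma 4, applied to surviving cells of a level $h(k)<k$ specified below. Every possible estimate is a fixed linear functional of the landscape with error variance $o(1)$. There are $e^{O(H)}$ of them, so whp all their errors are at most $\zeta\sqrt H$.

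By Lemma 5 and (F3), whp every block has a survivor, whichever cell it starts from. Every point of a surviving cell satisfies $g_i\ge(y_i-5\zeta)\sqrt H$ in the layers tested so far.

The thin layers have $\sum\sigma_i\le L\varepsilon^{3/2}\le2M\sqrt\varepsilon$. Thus (F3) and (C2) give, whp,

$$f(\hat x)\ge(\Gamma^*-C_M\varepsilon^{1/4})\sqrt H,$$

provided that the budget is not exceeded.

*Cost in case b).* For $k\in(r_j,r_{j+1}]$, take $h(k)=r_j$. Then $(k-h+1)\varepsilon\le\alpha-\theta+2\varepsilon\le\alpha$. All evaluations of the block are determined by its starting cell, so they form one batch. Their number is at most $Ln^{3\varepsilon}\le n/(4M+2)$.

*Cost in case a).* The interval $[(k-1)\varepsilon-\alpha,(k-1)\varepsilon]$ contains a point $t$ with $p'(t)\le\beta-\theta$. Take $h=h(k)=\max\{1,\lceil t/\varepsilon\rceil\}$. Then

$$h<k,\qquad(k-h)\varepsilon\le\alpha+\varepsilon,\qquad p'(h\varepsilon)\le\beta-\theta+\varepsilon.$$

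The expected number of level-$h$ centers with $g_i\ge(y_i-5\zeta)\sqrt H$ for all $2\le i\le h$ is at most

$$\exp\Big(H\Big[h\varepsilon-\sum_{i\le h}u_i+\varepsilon/2\Big]\Big)\le e^{H(p'(h\varepsilon)+5\varepsilon/2)}.$$

Hence whp at most $e^{H(\beta-\theta+4\varepsilon)}$ cells survive at level $h$. By Lemma 4, each costs at most $e^{5\varepsilon H}$ evaluations for layer $k$. The total over all layers is at most $Le^{H(\beta-\varepsilon)}\le n$.

Since $\varepsilon_0$ is arbitrary, item 2 follows. If $\beta\to0$, case b) eventually applies, which proves item 3. ∎

## Appendix D
## Analysis of the Number of Batches

*Proof of Theorem 2:* By (F3), we may replace $\hat x$ by the center of its level-$L$ cell. Let $\mathcal X$ be the set of these centers, so that $|\mathcal X|\le e^{2MH}$.

Fix $\delta>0$ and a subspace $E$ of dimension at most $n$. Let $E^i$ be the projection of $E$ onto the feature space of layer $i$. For $x\in\mathcal X$, let $j$ be the largest index $i\ge2$ with $|P_{E^i}\Phi_i(x)|^2>\delta$, or $j=1$ if there is none. Let $z$ be the center of the level-$j$ cell containing $x$, and put

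$$w(x)=P_E\sum_{i\le j}\sigma_i\Phi_i(z).$$

The layers are orthogonal, so

$$\Big|P_E\sum_{i>j}\sigma_i\Phi_i(x)\Big|^2\le\sum_{i>j}\sigma_i^2|P_{E^i}\Phi_i(x)|^2\le\delta.$$

Together with (F1), this gives $|P_E\Phi(x)-w(x)|\le2\sqrt\delta$. By (F4) and (F2), the number of possible pairs $(j,z)$ is at most

$$e^{H(\beta+m\varepsilon)+o(H)}\le e^{H(1+3\varepsilon)+o(H)}.$$

Apply one Gaussian union bound to the vectors $w(x)$ and another to the $|\mathcal X|$ remainders. Whp, for all $x\in\mathcal X$,

$$G(P_E\Phi(x))\le|P_E\Phi(x)|\sqrt{2(1+4\varepsilon)H}+C\sqrt{\delta MH}.\tag{D1}$$

Let $E_l$ be the span of the features in batch $l$, after projection off all earlier features. Given the earlier batches, $E_l$ is fixed and $G$ is isonormal on it. Thus (D1) holds whp for each of $E_1,\ldots,E_s$.

These spaces are mutually orthogonal, so $\sum_l|P_{E_l}\Phi(x)|\le\sqrt s$. Given the run, the unobserved part of $f(\hat x)$ is centered normal with variance at most one. Hence whp

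$$f(\hat x)\le\big(\sqrt{2s(1+4\varepsilon)}+Cs\sqrt{\delta M}+o(1)\big)\sqrt H.$$

Since $\delta$ and $\varepsilon_0$ are arbitrary, the theorem follows. ∎
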